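\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Algorithm}[Theorem]{Algorithm}
\newtheorem{Example}[Theorem]{Example}

\newcommand{\ccert}{c_{\mathrm{cert}}}
\newcommand{\cuniv}{c_{\mathrm{univ}}}
\newcommand{\K}{\mathbb{K}}
\DeclareMathOperator{\Th}{Th}

\title{Attribute Exploration with Minimal Premises:\\ A Short Proof of Borchmann's Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Borchmann formulated attribute exploration for abstract closure operators and partial
  counterexamples. His main result concerns finite attribute sets and questions with
  minimal premises and maximal conclusions. It says that, relative to the background
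  knowledge, the confirmed premises are the pseudoclosed sets of the returned operator,
  and that no smaller number of implications describes this operator. We derive both
  assertions from a single inclusion. The proof uses neither the theory of the expert nor
  the minimality theorem for canonical bases.
\end{abstract}

\section{Introduction}

Attribute exploration determines the implications that hold in a domain by putting
questions to an expert, who either confirms a proposed implication or supplies a
counterexample. Since answers are expensive, it matters that the classical algorithm needs
as few confirmations as possible.

Borchmann~\cite{Bor} gave a general form of the algorithm, in which the initial knowledge
consists of two closure operators and counterexamples may be incomplete. His paper
culminates in the result that optimality survives this generalization, provided that the
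attribute set is finite and every question has a minimal undecided premise and a maximal
conclusion \cite[Theorem~17 and Corollary~18]{Bor}. His proof relies on an invariant that
compares the algorithm with the theory of the expert. It then argues that each pseudoclosed
set is eventually asked about, and it takes the minimality of the resulting base
from~\cite{Dis}.

The aim of this note is to replace these three ingredients by one observation. If $c$ is
the returned closure operator and the premise $P$ is confirmed before the premise $Q$, then
\[
  c(P\cap Q)\subseteq Q.
\]
This can be read off the update rules, and the theorem and its corollary each follow from
it in a few lines.

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:earlier} reviews the earlier
arguments and what we take from them. Section~\ref{sec:general} states the algorithm. For
completeness it also reproves the other three theorems of~\cite{Bor} about it, two of them
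under added hypotheses that are explained there. Section~\ref{sec:minimal} proves the main
result with no added hypothesis. That proof consists of Lemma~\ref{lem:upper} and
Section~\ref{sec:minimal} alone.

\section{Preliminaries}
\label{sec:prelim}

Let $M$ be a set of \emph{attributes}. An \emph{implication} $X\to Y$ is a pair of subsets
of $M$. A set $Z$ \emph{violates} it if $X\subseteq Z$ and $Y\not\subseteq Z$, and
\emph{respects} it otherwise. For maps $f,g$ on the power set of $M$, we write $f\le g$ if
$f(X)\subseteq g(X)$ for all $X$.

A \emph{closure operator} $h$ is such a map that is extensive, monotone and idempotent. Its
fixed points, the \emph{$h$-closed} sets, form a family stable under arbitrary
intersections, and every such family determines a closure operator. For closure operators,
$h\le g$ means that every $g$-closed set is $h$-closed.

Given a set $\mathcal L$ of implications, let $h\vee\mathcal L$ be the closure operator
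whose closed sets are the $h$-closed sets respecting all members of $\mathcal L$.
Equivalently, it is the least closure operator $g\ge h$ with $Y\subseteq g(X)$ for all
$(X\to Y)\in\mathcal L$.

Let $M$ be finite and let $h,c$ be closure operators. By recursion on cardinality, a set
$P$ is \emph{$h$-pseudoclosed under $c$} if $h(P)=P\ne c(P)$ and if $c(Q)\subseteq P$ for
every $Q\subsetneq P$ that is $h$-pseudoclosed under $c$.

A partial counterexample is recorded as a pair $(C,D)$ of subsets of $M$, standing for an
object that has the attributes in $C$ and lacks those in $D$. For a set $\K$ of such pairs
we put
\[
  \K(X):=M\setminus\bigcup\{D\mid (C,D)\in\K,\ X\subseteq C\}.
\]

\section{Earlier Arguments}
\label{sec:earlier}

The usual proof that exploration is optimal has two parts. One shows that the implications
$P\to c(P)$ with pseudoclosed premises form a base of minimum cardinality. This is the
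theorem of Guigues and Duquenne~\cite{GD}; see \cite{GW} for a treatment using
intersections of pseudo-intents, and \cite[Section~3.2]{Wild} for one using a quasiclosure
operator. The other part shows that the algorithm enumerates this base, and goes back to
Ganter~\cite{Gan}.

Background implications were treated by Stumme~\cite{Stu} and Distel~\cite{Dis}, partial
counterexamples by Baader, Ganter, Sertkaya and Sattler~\cite{BGSS}, and constraining
closure operators by Kriegel~\cite{Kri}. The later abstract account of Borchmann and
Ganter~\cite{BG} quotes optimality for implicational background knowledge without proving
it again.

Our argument is closest to the analysis of the Horn learning algorithm of Angluin, Frazier
and Pitt~\cite{AFP}. They bound the number of stored negative examples by showing that no
two of them violate the same clause of the target. Arias and Balc\'azar~\cite{AB} obtain
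this from an invariant: some model of the target lies between the intersection of two
stored examples and the later one. Lemma~\ref{lem:key} is the analogue of that invariant,
and the counting in Corollary~\ref{cor:min} is taken from these two papers. Our
contribution is to prove the invariant for general attribute exploration from its update
rules, without a target theory, and to deduce the description by pseudoclosed sets directly
from it.

\section{General Attribute Exploration}
\label{sec:general}

We begin with Definition~7 and Algorithm~11 of~\cite{Bor}.

\begin{Definition}
  A \emph{partial domain expert} on $M$ is a function $q$ that, for each implication
  $A\to B$, either \emph{confirms} it or \emph{rejects} it with a \emph{counterexample}
  $(C,D)$, subject to two conditions.
  \begin{enumerate}[1.]
  \item A counterexample $(C,D)$ for $A\to B$ satisfies $C\cap D=\emptyset$,
    $A\subseteq C$ and $B\cap D\ne\emptyset$.
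  \item If $q$ confirms $X\to Y$ and $(C,D)$ is a counterexample of $q$ with
    $X\subseteq C$, then $Y\cap D=\emptyset$.
  \end{enumerate}
  We write $\Th(q)$ for the set of implications that $q$ confirms, and
  $t_q:=\mathrm{id}\vee\Th(q)$ for its closure operator.
\end{Definition}

To keep the input apart from the values that change during a run, we call the latter $\ell$
and $u$.

\begin{Algorithm}[General Attribute Exploration]
  \label{alg}
  The input consists of closure operators $\ccert,\cuniv$ and a partial domain expert $q$
  on $M$ with $\ccert\le t_q\le\cuniv$.
  \begin{enumerate}[i.]
  \item Set $\K:=\emptyset$, $\ell:=\ccert$ and $u:=\cuniv$.
  \item Choose finite sets $A,B$ with $\ell(A)\subsetneq B\subseteq u(A)$ and ask $q$ about
    $A\to B$. If there are none, stop and return $\K$ and $c:=\ell$.
  \item If $q$ confirms, replace $\ell$ by $\ell\vee\{A\to B\}$.
  \item If $q$ rejects, add its counterexample to $\K$.
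  \item Replace each $(C,D)\in\K$ by $(C',D')$, where
    \[
      C':=\ell(C),\qquad D':=\{m\in M\mid \ell(C\cup\{m\})\cap D\ne\emptyset\}.
    \]
  \item Replace $u$ by the map $X\mapsto u(X)\cap\K(X)$ and return to step~ii.
  \end{enumerate}
\end{Algorithm}

During a run $\ell$ only increases and $u$ only decreases. Stored pairs only grow, since
$C\subseteq C'$ and $D\subseteq D'$. After $A\to B$ has been confirmed we have
$B\subseteq\ell(A)$, and after it has been rejected we have $B\not\subseteq u(A)$. Hence no
question is repeated, and the algorithm terminates if $M$ is finite.

\begin{Lemma}
  \label{lem:upper}
  Whenever step~ii is reached, we have $u(\cdot)=\cuniv(\cdot)\cap\K(\cdot)$,
  $\ell\le\cuniv$, and
  \[
    X\subseteq\ell(Y)\implies u(X)\subseteq u(Y).
  \]
\end{Lemma}

\begin{proof}
  The formula for $u$ holds because $\K(\cdot)$ only decreases. We have $\ell\le\cuniv$
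  because $\ccert\le\cuniv$ and every question $A\to B$ satisfies $B\subseteq\cuniv(A)$.
  Now let $X\subseteq\ell(Y)$. Then $\cuniv(X)\subseteq\cuniv(Y)$. For $(C,D)\in\K$ the set
  $C$ is $\ell$-closed by step~v, so $Y\subseteq C$ implies $X\subseteq C$. Thus also
  $\K(X)\subseteq\K(Y)$.
\end{proof}

This is all that the main theorem needs, and the reader may now pass to
Section~\ref{sec:minimal}. The rest of the present section treats non-redundancy,
correctness and termination \cite[Theorems~13--15]{Bor}. Call $q$ \emph{consistent} if
$t_q(C)\cap D=\emptyset$ for each of its counterexamples $(C,D)$. Lemma~9 of~\cite{Bor}
asserts that every partial domain expert is consistent. The following example shows that
this has to be assumed, as it later is in \cite[Definition~5.1]{BG}.

\begin{Example}
  \label{ex}
  Let $M=\{a,b\}$, $\ccert=\mathrm{id}$ and $\cuniv(X)=M$ for all $X$. Let $q$ reject
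  $\emptyset\to B$ with $(\emptyset,\{a\})$ whenever $a\in B$, and confirm everything else.
  This is a partial domain expert. It confirms $\emptyset\to\{b\}$ and $\{b\}\to\{a\}$, so
  $t_q=\cuniv$.

  Ask $\emptyset\to M$ first. After its rejection, $u(\emptyset)=\{b\}$ and $u(\{b\})=M$.
  Next ask $\emptyset\to\{b\}$. After its confirmation the stored pair is $(\{b\},\{a\})$,
  and $\ell(X)=u(X)=X\cup\{b\}$ for all $X$. The algorithm stops with $c\ne t_q$.
\end{Example}

So correctness fails without consistency. The example also shows that $u$, which
\cite{Bor} treats as a closure operator, need not be idempotent. Consistency does not
prevent this: the same run occurs for the consistent expert that rejects $A\to B$ with
$(A,\{a\})$ exactly when $a\in B\setminus A$. None of our proofs uses idempotence of $u$.

The next two lemmas rest on the following property of step~v. For every $\ell$-closed set
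$F$,
\begin{equation}
  \label{eq:v}
  C\subseteq F\subseteq M\setminus D\implies C'\subseteq F\subseteq M\setminus D'.
\end{equation}
Indeed, $F$ contains $\ell(C)$, and it contains $\ell(C\cup\{m\})$ for each $m\in F$.

\begin{Lemma}
  \label{lem:sandwich}
  If $q$ is consistent, then $\ell\le t_q\le u$ whenever step~ii is reached.
\end{Lemma}

\begin{proof}
  We always have $\ell\le t_q$, since $\ell$ arises from $\ccert$ by adding members of
  $\Th(q)$. By consistency and~\eqref{eq:v}, every stored pair $(C,D)$ therefore admits a
  $t_q$-closed set $F$ with $C\subseteq F\subseteq M\setminus D$. If $X\subseteq C$, then
  $t_q(X)\subseteq F$ misses $D$. Hence $t_q(X)\subseteq\cuniv(X)\cap\K(X)=u(X)$.
\end{proof}

\begin{Lemma}
  \label{lem:one}
  Suppose that step~ii is reached, let $m\in u(A)$, and put $h_m:=\ell\vee\{A\to\{m\}\}$.
  Then $h_m\le\cuniv$, and each $X\subseteq M$ satisfies $h_m(X)=\ell(X)$ or
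  $h_m(X)\subseteq u(X)$.
\end{Lemma}

\begin{proof}
  The first claim follows from $\ell\le\cuniv$ and $m\in\cuniv(A)$. If
  $A\not\subseteq\ell(X)$, then $h_m(X)=\ell(X)$. Otherwise $m\in u(X)$ by
  Lemma~\ref{lem:upper}. Consider a stored pair $(C',D')$ with $X\subseteq C'$, obtained
  from $(C,D)$ in the latest step~v. Since $m\notin D'$, the $h_m$-closed set
  $F:=\ell(C\cup\{m\})$ misses $D$. By~\eqref{eq:v} it contains $X$ and misses $D'$, so
  $h_m(X)$ misses $D'$. Thus $h_m(X)\subseteq\cuniv(X)\cap\K(X)=u(X)$.
\end{proof}

We first obtain non-redundancy. Besides consistency we require $m\notin\ell(A)$. This
condition is absent from the statement of \cite[Theorem~13]{Bor} but is used in its proof;
note that no expert rejects $A\to\{m\}$ if $m\in A$.

\begin{Theorem}
  Let $q$ be consistent, suppose that $A\to B$ is being asked, and let
  $m\in B\setminus\ell(A)$. Then there are consistent partial domain experts $q_1,q_2$ that
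  answer all earlier questions as $q$ did and satisfy $\ell\le t_{q_1},t_{q_2}\le u$, such
  that $q_1$ rejects and $q_2$ confirms $A\to\{m\}$.
\end{Theorem}

\begin{proof}
  Let $g$ be a closure operator with $\ell\le g\le u$. Let $q_g$ agree with $q$ on the
  earlier questions. On any other implication $X\to Y$, let it confirm if
  $Y\subseteq g(X)$ and return $(g(X),M\setminus g(X))$ otherwise. Every implication
  $X\to Y$ that it confirms has $Y\subseteq g(X)$, because $\ell\le g$. Every
  counterexample $(C,D)$ that it gives has $g(C)\cap D=\emptyset$, because $g\le u$. Hence
  $q_g$ confirms exactly the implications with $Y\subseteq g(X)$, and it is a consistent
  partial domain expert with closure operator $g$. By Lemmas~\ref{lem:sandwich}
  and~\ref{lem:one} we may take $g=\ell$ for $q_1$ and $g=h_m$ for $q_2$.
\end{proof}

Correctness follows from Lemma~\ref{lem:sandwich} in the same way as in~\cite{Bor}.

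\begin{Theorem}
  \label{thm:correct}
  Let $q$ be consistent, and suppose that Algorithm~\ref{alg} returns $\K$ and $c$, with
  $\mathcal K$ the set of implications confirmed during the run. Then
  $c=\ccert\vee\mathcal K$, and whenever $c(X)$ is finite,
  \[
    c(X)=t_q(X)=\cuniv(X)\cap\K(X)=\cuniv(X)\cap X'',
  \]
  where $X'':=\bigcap\{C\mid(C,D)\in\K,\ X\subseteq C\}$ and $\bigcap\emptyset=M$.
\end{Theorem}

\begin{proof}
  The first claim is step~iii. If some $m$ lay in $u(X)\setminus c(X)$, then
  $X\to c(X)\cup\{m\}$ could still be asked. So $c(X)=t_q(X)=u(X)$ by
  Lemma~\ref{lem:sandwich}. In each stored pair $(C,D)$ the set $C$ is $c$-closed, and it
  misses $D$ because $C\subseteq u(C)$. Therefore
  $c(X)\subseteq\cuniv(X)\cap X''\subseteq\cuniv(X)\cap\K(X)=u(X)$.
\end{proof}

The termination criterion holds for all partial domain experts.

\begin{Theorem}
  If only finitely many closure operators lie between $\ccert$ and $\cuniv$, then
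  Algorithm~\ref{alg} terminates.
\end{Theorem}

\begin{proof}
  Each confirmation strictly increases $\ell$ within this finite set. In an infinite run,
  $\ell$ would thus be constant and all questions rejected from some point on. From then
  on, let $H$ consist of the closure operators $h$ between $\ccert$ and $\cuniv$ such that
  each $X$ satisfies $h(X)=\ell(X)$ or $h(X)\subseteq u(X)$. As $u$ decreases, so does $H$.

  When $A\to B$ is asked, the operators $h_m$ with $m\in B\setminus\ell(A)$ belong to $H$
  by Lemma~\ref{lem:one}. The sets $h_m(A)$ differ from $\ell(A)$ and together cover $B$.
  After the rejection $B\not\subseteq u(A)$, so one of the $h_m$ has left $H$. This can
  happen only finitely often.
\end{proof}

\section{Choosing Minimal Premises}
\label{sec:minimal}

From now on $M$ is finite and $q$ is any partial domain expert with
$\ccert\le t_q\le\cuniv$, consistent or not. Call a set $A$ \emph{eligible} if
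$A=\ell(A)\subsetneq u(A)$. Following~\cite{Bor}, we replace step~ii by
\begin{itemize}
\item[ii$'$.] Choose a $\subseteq$-minimal eligible set $A$ and ask $q$ about $A\to B$,
  where $B:=u(A)$. If no set is eligible, stop and return $\K$ and $c:=\ell$.
\end{itemize}
Since $\ell$ increases and $u$ decreases, an eligible set was also eligible at all earlier
times.

Fix a run with output $c$. Let $P_1\to B_1,\dots,P_n\to B_n$ be the confirmed questions in
order, and let $\ell_k,u_k$ be the values of $\ell,u$ when $P_k\to B_k$ was asked. Then
\[
  P_k=\ell_k(P_k)\subsetneq u_k(P_k)=B_k\subseteq c(P_k),
\]
so each $P_k$ is $\ccert$-closed but not $c$-closed. By step~iii, an $\ell_i$-closed set is
$c$-closed as soon as it respects $P_k\to B_k$ for all $k\ge i$.

\begin{Lemma}
  \label{lem:key}
  If $i<j$, then $c(P_i\cap P_j)\subseteq P_j$.
\end{Lemma}

\begin{proof}
  We exhibit a $c$-closed set $F$ with $P_i\cap P_j\subseteq F\subseteq P_j$.

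  If $P_i\not\subseteq P_j$, take $F:=P_i\cap P_j$, an $\ell_i$-closed proper subset of
  $P_i$. Every $P_k$ with $k\ge i$ was eligible when $P_i\to B_i$ was asked. By the
  minimality of $P_i$, none of them lies in $F$. Hence $F$ is $c$-closed.

  If $P_i\subseteq P_j$, take $F:=\ell_j(P_i)$, so that $B_i\subseteq F\subseteq P_j$.
  Suppose that $k\ge j$ and $P_k\subseteq F$. Then $P_k\subseteq\ell_k(P_i)$, and
  Lemma~\ref{lem:upper} gives
  \[
    B_k=u_k(P_k)\subseteq u_k(P_i)\subseteq u_i(P_i)=B_i\subseteq F.
  \]
  Hence $F$ is again $c$-closed.
\end{proof}

We can now prove Theorem~17 and Corollary~18 of~\cite{Bor}.

\begin{Theorem}
  \label{thm:main}
  Let $M$ be finite, and let $c$ be returned by Algorithm~\ref{alg} with step~ii$'$ on
  input $\ccert$, $\cuniv$ and $q$. Then the confirmed premises $P_1,\dots,P_n$ are exactly
  the sets that are $\ccert$-pseudoclosed under $c$.
\end{Theorem}

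\begin{proof}
  The recursion defining pseudoclosed sets has only one solution, by induction on
  cardinality. So it suffices to show that $X$ is a confirmed premise if and only if
  \begin{equation}
    \label{eq:rec}
    \ccert(X)=X\ne c(X)\quad\text{and}\quad
    c(P_i)\subseteq X\ \text{ whenever } P_i\subsetneq X.
  \end{equation}

  Assume~\eqref{eq:rec}. By its first part, $X$ violates some $P_i\to B_i$. Then
  $P_i\subseteq X$ and $c(P_i)\not\subseteq X$, so the second part forces $X=P_i$.

  Conversely, $X=P_j$ satisfies the first part. If $P_i\subsetneq P_j$, then by
  Lemma~\ref{lem:key} the set $c(P_i)=c(P_i\cap P_j)$ lies in $P_i$ or in $P_j$. As $P_i$
  is not $c$-closed, it lies in $P_j$.
\end{proof}

\begin{Corollary}
  \label{cor:min}
  In the situation of Theorem~\ref{thm:main}, the number $n$ of confirmed implications is
  the least cardinality of a set $\mathcal L$ of implications with
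  $\ccert\vee\mathcal L=c$.
\end{Corollary}

\begin{proof}
  The confirmed implications form such a set. Given any such $\mathcal L$, each $P_i$
  violates one of its members, being $\ccert$-closed but not $c$-closed. If $P_i$ and $P_j$
  with $i<j$ both violated $(X\to Y)\in\mathcal L$, then
  $Y\subseteq c(X)\subseteq c(P_i\cap P_j)\subseteq P_j$ by Lemma~\ref{lem:key}, a
  contradiction. Thus $|\mathcal L|\ge n$.
\end{proof}

For a consistent expert this takes its familiar form. Steps ii and ii$'$ stop under the
same condition, because $\ell(A)\subsetneq u(A)$ makes $\ell(A)$ eligible. By
Theorem~\ref{thm:correct}, every run then returns $t_q$, so no choice of questions in
Algorithm~\ref{alg} needs fewer confirmations than step~ii$'$. Moreover,
$B_i\subseteq t_q(P_i)\subseteq u_i(P_i)=B_i$, so the confirmed implications are the
canonical base of $t_q$ relative to $\ccert$.

\section{Conclusions}

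For general attribute exploration on a finite set, with minimal premises and maximal
conclusions, the inclusion of Lemma~\ref{lem:key} yields both the description of the
confirmed premises and the minimality of their number. Neither consequence is needed for
the other, and no result about canonical bases enters. Of the assumptions on the input, the
proof uses only that $\ccert\le\cuniv$ and that a counterexample refutes the question it
answers. Consistency of the expert is needed only afterwards, to identify the returned
operator with that of the expert.

\end{document}
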